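\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LD}{{\rm L}}
\newcommand{\vc}{{\rm V}}
\newcommand{\dvc}{{\rm V}^*}
\newcommand{\MB}{{\rm MB}}
\newcommand{\RMB}{{\rm MB}_{\rm rand}}
\newcommand{\SOA}{{\rm SOA}}
\newcommand{\Maj}{{\rm Maj}}
\newcommand{\Thr}{{\rm Thr}}
\newcommand{\Cover}{{\rm Cover}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Simple Predictors in Online Learning}
\author{Claude}
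\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an online learner be both optimal and simple? With unrestricted predictors, a class of Littlestone dimension $\LD$ is learnable with $\LD$ mistakes. Hanneke, Livni, and Moran (2021) showed that sparse majority votes of concepts achieve $80\LD$. They left open whether the predictors of the Standard Optimal Algorithm already form a class of bounded VC dimension.

We show that optimality and simplicity are incompatible, and we locate the threshold between them. Let $\kappa=1/\log_2(4/3)=2.409\ldots$ There are classes for which \emph{every} learner with fewer than $\kappa\LD-O(\log\LD)$ mistakes uses a hypothesis class of \emph{infinite} VC dimension. Conversely, every class is learnable with at most $\kappa\LD$ mistakes by majorities of majorities of boundedly many concepts. So in the worst case two layers of voting are as good as any VC class of predictors. For randomized learners the threshold is $\kappa\LD/2$, which still exceeds the unrestricted deterministic optimum.

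We also determine when the price is finite in multiclass learning. For every finite label set, however large, simple predictors achieve $9\LD$ mistakes. With infinitely many labels, there is a class of Littlestone dimension $2$ that cannot be learned at all using predictors from a PAC learnable class.
\end{abstract}

\section{Introduction}

The Littlestone dimension $\LD$ of a concept class $\C$ is the smallest number of mistakes that a deterministic online learner can guarantee \citep{Lit88}. This statement places no restriction on the learner's predictors. The algorithm that attains the bound, the \emph{Standard Optimal Algorithm} (SOA), defines its predictors point by point through a recursion over subclasses, and nothing in this definition keeps them close to the concepts being learned.

\citet*{HLM21} asked whether simple predictors always suffice. They proved that majority votes of boundedly many concepts achieve $80\LD$ mistakes. They also pointed out that the SOA might itself be simple, since it was not known whether its predictors have Littlestone dimension, or even VC dimension, bounded in terms of $\LD$. If they did, simplicity would cost nothing. This leaves the following question.

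\begin{framed}
\centering
How many additional mistakes does it cost to use simple predictors?
\end{framed}

\paragraph{What Counts as Simple.}
For lower bounds we take a very permissive view: a hypothesis class is simple if its VC dimension is \emph{finite}. The dimension may be arbitrarily large, and the class need not be related to $\C$. A class that fails this test contains every finite class as a restriction. For upper bounds we take a demanding view: each predictor must be computed from boundedly many concepts of $\C$. The two views turn out to give the same answer, up to lower order terms.

\subsection{Our Contribution}

We describe the results informally here, together with the work they build on. Precise statements are in Section~\ref{sec:results}. Throughout,
\[
\kappa=\frac{1}{\log_2(4/3)}=2.409\ldots
\]

\subsubsection*{Main Result I: Optimal Learners Cannot Be Simple}

\begin{framed}
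\centerline{\bf Main Result I (Theorem~\ref{thm:lower})}
\noindent There are classes of Littlestone dimension at most $\LD$ for which every deterministic learner with fewer than $\kappa\LD-O(\log\LD)$ mistakes uses a hypothesis class of infinite VC dimension.
\end{framed}

This answers the question about the SOA in the negative. It also shows that no other optimal algorithm, and no algorithm within a factor of $2.4$ of optimal, can be simple in general. To our knowledge, no lower bound larger than $\LD$ was known. The result stands in contrast with a theorem of \citet{GGKM21}, by which the SOA predictors of sufficiently \emph{irreducible} subclasses do have bounded Littlestone dimension.

Infinite VC dimension is known to be forced for \emph{partial} concept classes, some of which have no extension to a VC class \citep{AHHM21,CHHH23,BKT26}. That obstruction is absent here. The concepts are total, simple learners exist, and only the demand for few mistakes makes the predictors complex.

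\paragraph{One-Sided Exceptions.}
In our construction the target is a word of a linear code with a few exceptions. At each point an exception is allowed in only one direction. A learner that predicts according to the allowed direction knows, whenever it errs, that the point was not an exception. A learner that cannot express these directions has to play Ulam's game with lies, and the covering radius of the code makes this game long. The connection between lies and prediction is classical \citep{CFHW96}. The difficulty is to force \emph{all} patterns of directions into the hypothesis class while the exceptions remain one-sided.

\subsubsection*{Main Result II: Two Layers of Voting Reach the Threshold}

\begin{framed}
\centerline{\bf Main Result II (Theorem~\ref{thm:upper})}
\noindent For every $\eps>0$, every class is learnable with $(\kappa+\eps)\LD$ mistakes by majorities of majorities of $O_\eps(\dvc)$ concepts, where $\dvc$ is its dual VC dimension.
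\end{framed}

The number of concepts has the same order as in \citet*{HLM21}. Together with Main Result I, this gives a sharp transition. Above $\kappa\LD$ mistakes a fixed voting circuit suffices, and slightly below it no VC class does.

The proof uses the minimax theorem for Littlestone games and the weighted families of subclasses from \citet*{HLM21}. It also uses a dichotomy of \citet{CM26}: either the SOA predictor of a class is approximated by a distribution over its concepts, or the class is covered by polynomially many subclasses of smaller dimension. We apply the dichotomy at error just below $1/2$ and keep the cover fractional. Each unit of dimension then costs a factor of almost exactly $2$, and the analysis of Weighted Majority \citep{LW94} yields $\kappa$. The same calculation underlies the conversion of queries into mistakes by \citet{AL99}.

\subsubsection*{Main Result III: Randomization Halves the Threshold}

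\begin{framed}
\centerline{\bf Main Result III (Theorem~\ref{thm:threshold})}
\noindent For learners that draw their predictors at random from a VC class, the optimal worst-case expected mistake bound is $\kappa\LD/2-O(\log\LD)$.
\end{framed}

Since $\kappa/2>1.2$, a simple randomized learner still loses to the deterministic SOA. For comparison, learners that randomize over $\C$ itself have worst-case bound $\Theta(\LD\log T)$ over $T$ rounds, by work of \citet{CM26} improving on \citet{DG22}.

\subsubsection*{Main Result IV: When Is the Price Finite?}

\begin{framed}
\centerline{\bf Main Result IV (Theorems~\ref{thm:finite} and~\ref{thm:infinite})}
\noindent For every finite label set, simple predictors achieve $9\LD$ mistakes. For an infinite label set, there is a class that is learnable with $2$ mistakes, but on which every deterministic learner with a PAC learnable hypothesis class can be made to err in every round.
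\end{framed}

Thus the price stays bounded as the number of labels grows, and is infinite in the limit. The second statement also holds, in the appropriate form, for randomized learners and for PAC learners. It uses labels that reveal the target, as in the proof by \citet{DS14} that multiclass learners must sometimes be improper. \citet{AHV25} extended that result to aggregations of proper learners, and \citet{ADS26} exhibit a learnable class that embeds in no properly learnable class. The PAC part of Theorem~\ref{thm:infinite} is close to the latter result. We have not compared the two constructions, and we claim no priority for that part.

\section{Formal Definitions and Main Results}\label{sec:results}

\subsection{Definitions and Notation}

Let $\X$ be a set of points and $\Y$ a set of labels. We take $\Y=\{0,1\}$ unless stated otherwise. Concept classes $\C$ and hypothesis classes $\Hy$ are nonempty subsets of $\Y^\X$. For $G\subseteq\Y^\X$, write $G_{(x,y)}=\{c\in G:c(x)=y\}$. A sequence of examples is \emph{realizable} if some $c\in\C$ agrees with all of them. We write $[m]=\{1,\ldots,m\}$.

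\paragraph{Online Learning.}
In round $t$, a deterministic learner chooses a predictor $h_t:\X\to\Y$ based on the previous examples. It then receives $(x_t,y_t)$, and makes a mistake if $h_t(x_t)\neq y_t$. The learner \emph{uses} $\Hy$ if $h_t\in\Hy$ after every realizable history. We denote by $\MB(\C,\Hy)$ the least worst-case number of mistakes, over realizable sequences, of a learner that uses $\Hy$.

A randomized learner chooses a finitely supported distribution on $\Hy$ instead, and is charged the probability of a mistake. The infimum of the worst-case total charge is $\RMB(\C,\Hy)$. Our lower bounds do not rely on the support being finite.

\paragraph{Complexity Measures.}
A mistake tree is a complete binary tree in which each inner node carries a point, and its two outgoing edges carry distinct labels. The \emph{Littlestone dimension} $\LD(G)$ is the largest depth of a mistake tree each of whose root-to-leaf paths agrees with a member of $G$, and $\LD(\emptyset)=-1$. For every label set, $\MB(\C,\Y^\X)=\LD(\C)$ \citep{Lit88,DSBS15}.

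For binary classes, $\vc(\cdot)$ is the VC dimension. The \emph{dual VC dimension} $\dvc(\C)$ is the largest $n$ for which some $c_1,\ldots,c_n\in\C$ exhibit all $2^n$ patterns on $\X$; we replace it by $1$ if it is $0$. We abbreviate $\LD=\LD(\C)$ and $\dvc=\dvc(\C)$. One has $\dvc<2^{\vc(\C)+1}\leq2^{\LD+1}$ \citep{Ass83}.

The \emph{Natarajan dimension} of $\Hy$ is the largest $n$ for which the restriction of $\Hy$ to some $n$ points contains a product of $n$ two-element sets. Every PAC learnable class has finite Natarajan dimension \citep{Nat89}.

\paragraph{The SOA.}
Let $G$ be nonempty with $\LD(G)<\infty$. For each $x$, at most one label $y$ has $\LD(G_{(x,y)})=\LD(G)$. Let $\SOA_G(x)$ be any label maximizing $\LD(G_{(x,y)})$. Then
\begin{equation}\label{eq:soa}
y\neq\SOA_G(x)\quad\Longrightarrow\quad\LD(G_{(x,y)})\leq\LD(G)-1 .
\end{equation}
The SOA predicts with $\SOA_G$, where $G$ is the set of concepts consistent with the history.

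\subsection{Summary of Main Results for Binary Classes}

For an integer $L\geq1$, define the worst-case mistake bound of simple learners by
\[
S(L)=\sup_{\C:\ \LD(\C)\leq L}\ \ \inf_{\Hy:\ \vc(\Hy)<\infty}\MB(\C,\Hy),
\]
where the supremum is also over domains. Define $S_{\rm rand}(L)$ in the same way from $\RMB$.

\begin{theorem}\label{thm:threshold}
For every $L\geq1$, both $S(L)$ and $2S_{\rm rand}(L)$ lie between $\kappa L-5\log_2L-23$ and $\kappa L$.
\end{theorem}

This follows from a lower bound and an upper bound, which we state separately.

\begin{theorem}\label{thm:lower}
For every $m\geq1$ there is a countable class $\C$ with
\[
\LD(\C)\leq m/\kappa+2\log_2(m+1)+5
\]
such that every $\Hy$ with $\vc(\Hy)<\infty$ has $\MB(\C,\Hy)\geq m$ and $\RMB(\C,\Hy)\geq m/2$.
\end{theorem}

The same construction gives a separation at small dimension.

\begin{corollary}\label{cor:soa}
There is a class with $\LD(\C)\leq10$ for which every learner with mistake bound $\LD(\C)$ uses a hypothesis class of infinite VC dimension. This includes the SOA under every rule for breaking ties.
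\end{corollary}

For the upper bound, let $\Maj$ denote the pointwise majority, with ties resolved to $1$. Define
\begin{align*}
\Maj_b(\C)&=\{\Maj(c_1,\ldots,c_b):c_i\in\C\},\\
\Maj_{a,b}(\C)&=\{\Maj(g_1,\ldots,g_a):g_i\in\Maj_b(\C)\},\\
\Thr_{a,b}(\C)&=\{\ind[g_1+\cdots+g_a\geq j]:g_i\in\Maj_b(\C),\ j\in[a]\}.
\end{align*}

\begin{theorem}\label{thm:upper}
Let $\LD(\C)<\infty$ and $\eps\in(0,1/2)$. There are $a=O(\dvc\eps^{-2}\log\frac1\eps)$ and $b=O(\eps^{-2}\log\frac1\eps)$ such that
\[
\MB(\C,\Maj_{a,b}(\C))\leq(\kappa+\eps)\LD
\qquad\text{and}\qquad
\RMB(\C,\Thr_{a,b}(\C))\leq(\kappa+\eps)\LD/2 .
\]
\end{theorem}

By Lemma~\ref{lem:transcript} in the appendix, both hypothesis classes have Littlestone dimension, and hence VC dimension, bounded in terms of $\LD$ and $\eps$. If $\eps$ is small enough that $(\kappa+\eps)\LD<\lfloor\kappa\LD\rfloor+1$, the deterministic learner makes at most $\kappa\LD$ mistakes, with a number of concepts bounded in terms of $\LD$ alone.

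\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the upper bounds, let $\eps\to0$ in Theorem~\ref{thm:upper}. For the lower bounds, put $m=\lfloor\kappa(L-2\log_2(4L)-5)\rfloor$, so that $m>\kappa L-5\log_2L-23$. If $m\leq0$ there is nothing to prove. Otherwise $m+1\leq4L$, so the class of Theorem~\ref{thm:lower} has Littlestone dimension at most $L$.
\end{proof}

We do not know whether the logarithmic term is necessary. For a single layer of voting our method gives $4.41\LD$ (Remark~\ref{rem:single}), and the best constant for that particular representation remains open.

\subsection{When Do Simple Predictors Suffice for Multiclass Learning?}

\begin{theorem}\label{thm:finite}
Let $\Y$ be finite and let $\C\subseteq\Y^\X$ have $\LD(\C)=\LD<\infty$. There is a class $\Hy$ with $\MB(\C,\Hy)\leq9\LD$ whose Littlestone dimension is bounded in terms of $\LD$ and $|\Y|$.
\end{theorem}

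\begin{theorem}\label{thm:infinite}
There are countable sets $\X,\Y$ and a class $\C\subseteq\Y^\X$ with $\LD(\C)\leq2$ such that the following holds for every $\Hy\subseteq\Y^\X$ of finite Natarajan dimension, every $\gamma\in(0,1)$, and every $T\geq1$.
\begin{enumerate}
\item[(a)] Every randomized online learner using $\Hy$ makes at least $(1-\gamma)T$ expected mistakes on some realizable sequence of length $T$.
\item[(b)] Every randomized rule that maps $T$ i.i.d.\ examples to a member of $\Hy$ has expected error at least $1-2\gamma$ on some realizable distribution.
\end{enumerate}
\end{theorem}

Taking $\gamma<1/T$ in (a) shows that a deterministic learner can be made to err in every round. The value $2$ cannot be lowered, since a class of Littlestone dimension $1$ is learned with one mistake using $\C\cup\{\SOA_\C\}$.

\subsection{Consequences for Equivalence Queries}

In the model of \citet{Ang88}, the optimal number of equivalence queries from $\Hy\supseteq\C$ needed to identify a concept of $\C$ is $\MB(\C,\Hy)+1$ \citep*[Section 2.4]{HLM21}. Arbitrary queries therefore identify the target in $\LD+1$ steps. By Theorem~\ref{thm:threshold}, queries from the best VC class need $\kappa\LD-O(\log\LD)$ steps in the worst case, and $\kappa\LD+1$ always suffice. For the class of Theorem~\ref{thm:infinite}, three arbitrary queries suffice, while no bounded number of queries from a PAC learnable class does.

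\section{A Class That Simple Predictors Learn Slowly}\label{sec:lower}

This section proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:soa}. We first explain the plan.

Take $m$ disjoint blocks of points, a labeling $A$ of these points, and a linear code $U\subseteq\FF_2^m$. A concept picks $u\in U$ and labels block $i$ by $u_i$, except at up to $r$ points, where it follows $A$. We will see that this class has Littlestone dimension at most $\dim U+r$. If $U$ has covering radius $r$, then a learner that cannot express $A$ on any block makes $m$ mistakes.

This is not yet a lower bound, since $A$ is a single function and may be added to $\Hy$. Taking the union over all $A$ fails as well, because exceptions then go both ways and the Littlestone dimension rises to at least $m$. We therefore place different labelings on different $m$-tuples of blocks, any two of which barely overlap. Each block carries every pattern, and yet an unrestricted learner identifies the relevant tuple within four mistakes.

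\subsection{Supporting Lemmas}

The first lemma supplies the tuples. Its proof places random labelings on the edges of a sparse hypergraph, in the manner of \citet{NR78}. We allow $q$ labels for later use.

\begin{lemma}\label{lem:design}
Let $m,D\geq1$ and $q\geq2$, and let $\Sigma=\{0,\ldots,q-1\}$. There is a finite set $X$, partitioned into \emph{blocks} of size $D$, and a finite set of \emph{tasks} as follows. Each task $\alpha$ has $m$ distinct blocks $B_{\alpha,1},\ldots,B_{\alpha,m}$ and a labeling $A_\alpha:\bigcup_iB_{\alpha,i}\to\Sigma$, and
\begin{enumerate}
\item[(i)] two distinct tasks share at most one block;
\item[(ii)] every $f:X\to\Sigma$ extends $A_\alpha$ for some task $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p>mDq^{mD}\ln q$ be a prime; note that $p>m$. Take one block for each element of $[m]\times\FF_p$. Take one task for each $\alpha=(\alpha_0,\alpha_1)\in\FF_p^2$, and let $B_{\alpha,i}$ be the block indexed by $(i,\alpha_0+i\alpha_1)$. Two lines meet in at most one point, which gives (i).

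Choose the labelings $A_\alpha$ independently and uniformly. A fixed $f$ extends none of them with probability $(1-q^{-mD})^{p^2}\leq\exp(-p^2q^{-mD})$. There are $q^{mpD}$ functions $f$, and $q^{mpD}\exp(-p^2q^{-mD})<1$ by the choice of $p$. So (ii) holds for some choice of labelings.
\end{proof}

We call this object an \emph{$(m,q,D)$-system}. Property (i) is preserved under disjoint unions of systems.

The second lemma is the standard greedy construction of linear covering codes \citep[see][]{CHLL97}, with the radius chosen to suit our purpose.

\begin{lemma}\label{lem:code}
For every $m\geq1$ there are an integer $r\geq0$ and a subspace $U\subseteq\FF_2^m$ such that every word is within Hamming distance $r$ of $U$, and
\[
\dim U+r\leq m/\kappa+2\log_2(m+1)+1 .
\]
\end{lemma}

\begin{proof}
Since $\sum_r\binom mr2^{-r}=(3/2)^m$, some $r$ has $\binom mr\geq2^r(3/2)^m/(m+1)$. The density $\beta$ of a ball of radius $r$ in $\FF_2^m$ then satisfies $\beta\geq2^r(3/4)^m/(m+1)$.

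Start with $U_0=\{0\}$. Let $N_j$ be the set of words at distance more than $r$ from $U_j$, and let $\rho_j$ be its density, so that $\rho_0=1-\beta$. The words at distance more than $r$ from $U_j+\{0,z\}$ form the set $N_j\cap(N_j+z)$. Its average density over $z\in\FF_2^m$ is $\rho_j^2$. We can therefore choose $U_{j+1}=U_j+\{0,z\}$ with $\rho_{j+1}\leq\rho_j^2$.

For $k=\lceil\log_2(m/\beta)\rceil$ we get $\rho_k\leq\exp(-2^k\beta)\leq e^{-m}<2^{-m}$, so $N_k$ is empty. Finally, $\dim U_k\leq k$ and $k+r\leq m\log_2(4/3)+\log_2(m(m+1))+1$.
\end{proof}

\subsection{The Class and Its Littlestone Dimension}

Fix a subspace $U\subseteq\FF_2^m$ of dimension $k$ such that every word is within distance $r$ of $U$. Let $\X$ be the disjoint union of one $(m,2,D)$-system for each $D\geq1$. The class $\C(U,r)$ has a concept $c_{\alpha,u,Z}$ for each task $\alpha$, each $u\in U$, and each set $Z\subseteq\bigcup_iB_{\alpha,i}$ that has at most $r$ points in total and at most one point in each block:
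\[
c_{\alpha,u,Z}(x)=
\begin{cases}
A_\alpha(x)&\text{if }x\in Z,\\
u_i&\text{if }x\in B_{\alpha,i}\setminus Z,\\
0&\text{if $x$ lies in no block of $\alpha$.}
\end{cases}
\]

\begin{proposition}\label{prop:ldim}
$\LD(\C(U,r))\leq k+r+4$.
\end{proposition}

\begin{proof}
We give an unrestricted learner with this mistake bound. Let the target be $c_{\alpha,u,Z}$. On a point it has seen before, the learner repeats the known label. On new points it works in three stages.

\emph{Stage 1.} Predict $0$ until the first mistake. This is a positive example, so its block $B$ belongs to $\alpha$.

\emph{Stage 2.} Outside $B$, predict $0$. Inside $B$, predict the majority label among the distinct points of $B$ seen from the first positive example onward, breaking ties arbitrarily.

The target is constant on $B$ apart from at most one point, so there are at most two mistakes inside $B$. Indeed, if the second of these points is positive, the constant is $1$, and only the exceptional point can cause a mistake. If the second is negative, the exception is one of the first two points, and all predictions after the third point are correct.

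The stage ends at its first mistake outside $B$. This reveals a second block of $\alpha$, and so determines $\alpha$ by Lemma~\ref{lem:design}(i). At most four mistakes have occurred so far.

\emph{Stage 3.} Outside the blocks of $\alpha$, predict $0$, which is correct. Maintain an affine subspace $U'$ that contains $u$, initially $U'=U$. On $x\in B_{\alpha,i}$ there are two cases.
\begin{itemize}
\item If coordinate $i$ is constant on $U'$, predict that constant, which is $u_i$. A mistake means that $x$ is a new point of $Z$. This happens at most $r$ times.
\item Otherwise, predict $A_\alpha(x)$. A mistake means that $x\notin Z$, so the true label $y$ equals $u_i$. In that case replace $U'$ by $\{u'\in U':u'_i=y\}$. The dimension of $U'$ drops, so this happens at most $k$ times.\qedhere
\end{itemize}
\end{proof}

\subsection{The Adversary}

\begin{proposition}\label{prop:adversary}
If $\vc(\Hy)<\infty$, then $\MB(\C(U,r),\Hy)\geq m$ and $\RMB(\C(U,r),\Hy)\geq m/2$.
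\end{proposition}

\begin{proof}
For every task $\alpha$ and all points $x_i\in B_{\alpha,i}$, the sequence
\begin{equation}\label{eq:sequence}
(x_1,A_\alpha(x_1)),\ldots,(x_m,A_\alpha(x_m))
\end{equation}
is realizable. To see this, take $u\in U$ within distance $r$ of the word $(A_\alpha(x_i))_{i\leq m}$, and let $Z=\{x_i:u_i\neq A_\alpha(x_i)\}$. Then $c_{\alpha,u,Z}$ agrees with the sequence.

Let $d=\vc(\Hy)$ and consider the system with $D=d+1$. None of its blocks is shattered, so each block has a labeling that no $h\in\Hy$ realizes. Let $f$ be the union of these labelings, and let $\alpha$ be a task such that $f$ extends $A_\alpha$. In round $i$, the predictor $h_i\in\Hy$ differs from $A_\alpha$ at some $x_i\in B_{\alpha,i}$, and the adversary presents $(x_i,A_\alpha(x_i))$. The resulting sequence has the form~\eqref{eq:sequence}, and every round is a mistake.

For randomized learners, fix $\gamma>0$ and take $D$ with $(D+1)^de^{-2\gamma^2D}<1$. By Sauer's lemma and Hoeffding's inequality, each block of this system has a labeling that agrees with every $h\in\Hy$ on at most $(1/2+\gamma)D$ points. Define $f$ and $\alpha$ from these labelings as before. Present~\eqref{eq:sequence} with the $x_i\in B_{\alpha,i}$ independent and uniform. The predictor of round $i$ is independent of $x_i$, so it errs with probability at least $1/2-\gamma$. Some fixed sequence therefore costs at least $(1/2-\gamma)m$, and $\gamma$ was arbitrary.
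\end{proof}

Theorem~\ref{thm:lower} follows by applying the two propositions to the code of Lemma~\ref{lem:code}. For Corollary~\ref{cor:soa}, take the repetition code with $m=11$, $k=1$ and $r=5$. The class has Littlestone dimension at most $10$, and every learner using a VC class can be forced to make $11$ mistakes.

\begin{remark}
The effect is visible on finite domains. Use a single $(m,2,D)$-system, with $p\leq2mD2^{mD}$, which has $n\leq2^{3mD}$ points. The proof shows that a learner with fewer than $m$ mistakes must shatter a whole block, so $\vc(\Hy)\geq(\log_2n)/(3m)$. This dependence on $n$ is the worst possible. An SOA that updates only on mistakes has at most $(n+1)^{\LD}$ predictors, so their VC dimension is at most $\LD\log_2(n+1)$.
\end{remark}

\section{Reaching the Threshold with Majorities of Majorities}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Fix $\C$ with $\LD<\infty$, and parameters $\theta,\delta\in(0,1/2)$. Call a nonempty $G\subseteq\C$ \emph{good} if there is a finitely supported distribution $\pi_G$ on $G$ with
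\[
\pi_G\bigl(c:c(x)\neq\SOA_G(x)\bigr)\leq\theta+\delta\qquad\text{for all }x\in\X .
\]

\subsection{Supporting Lemmas}

The first lemma is a fractional form of the covering lemma of \citet{CM26}, iterated until all pieces are good.

\begin{lemma}\label{lem:cover}
For every nonempty $G\subseteq\C$ there is a finite list $\Cover(G)$ of pairs $(G_j,w_j)$, with $G_j\subseteq G$ good and $w_j>0$, such that
\[
\sum_{j:\,c\in G_j}w_j\geq1\quad\text{for all }c\in G,
\qquad\text{and}\qquad
\sum_jw_j\,\theta^{-\LD(G_j)}\leq\theta^{-\LD(G)} .
\]
\end{lemma}

\begin{proof}
We use induction on $d=\LD(G)$. If $G$ is good, take the single pair $(G,1)$. This includes the case $d=0$, where $G=\{c\}$ and $\SOA_G=c$.

Suppose $G$ is not good. The class $\{c\oplus\SOA_G:c\in G\}$ has Littlestone dimension $d$. The value of its game in Lemma~\ref{lem:minimax} is at least $\theta+\delta>\theta$. Hence there is a finitely supported distribution $P$ on $\X$ with
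\[
P\bigl(x:c(x)\neq\SOA_G(x)\bigr)\geq\theta\qquad\text{for all }c\in G .
\]
Let $G^x=\{c\in G:c(x)\neq\SOA_G(x)\}$. By~\eqref{eq:soa}, $\LD(G^x)\leq d-1$. For each $x$ in the support of $P$ with $G^x\neq\emptyset$, take $\Cover(G^x)$ and multiply its weights by $P(x)/\theta$. Concatenate these lists.

Each $c\in G$ is covered with weight at least $P(x:c\in G^x)/\theta\geq1$. The second sum is at most $\sum_x(P(x)/\theta)\,\theta^{-(d-1)}=\theta^{-d}$.
\end{proof}

The second lemma sparsifies a vote among good classes. It uses the dual VC dimension as in \citet{MY16}.

\begin{lemma}\label{lem:sparse}
Suppose $\theta=1/2-2\delta$, and let $b=\lceil\delta^{-2}\ln(1/\delta)\rceil$. There is $a=O(\dvc\delta^{-2}\log b)$ with the following property. For every finite convex combination $v=\sum_j\lambda_j\SOA_{G_j}$ with all $G_j$ good, there are $g_1,\ldots,g_a\in\Maj_b(\C)$ such that
\[
\Bigl|\frac1a\sum_{i=1}^ag_i(x)-v(x)\Bigr|\leq2\delta\qquad\text{for all }x\in\X .
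\]
\end{lemma}

\begin{proof}
Draw $j$ with probability $\lambda_j$, draw $c_1,\ldots,c_b$ independently from $\pi_{G_j}$, and let $g=\Maj(c_1,\ldots,c_b)$. Fix $x$ and condition on $j$. Each $c_i$ differs from $\SOA_{G_j}$ at $x$ with probability at most $1/2-\delta$. By Hoeffding's inequality, $g$ does so with probability at most $e^{-2\delta^2b}\leq\delta$. Thus $|\mathbb{E}\,g(x)-v(x)|\leq\delta$ for every $x$.

We next bound the dual VC dimension of $\Maj_b(\C)$. Suppose $n\geq\dvc$ of its members exhibit all $2^n$ patterns on $\X$. They are determined by $nb$ concepts. Sauer's lemma for the dual of $\C$ gives $2^n\leq(enb/\dvc)^{\dvc}$, and so $n=O(\dvc\log b)$.

Now apply Lemma~\ref{lem:approx} to the distribution of $g$, which has finite support, and to the functions $g\mapsto g(x)$ for $x\in\X$. This gives $g_1,\ldots,g_a$ whose average is within $\delta$ of $\mathbb{E}\,g(x)$ at every $x$.
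\end{proof}

\subsection{The Algorithm and Its Mistake Bound}

Both of our learners run the following procedure. They differ only in how they turn the vote $v_t$ into a predictor.

\begin{framed}
\noindent
0. Initialize $Q=\Cover(\C)$\\
1. For $t=1,2,\ldots$\\
2.\quad Let $\Phi_t=\sum_{(G,w)\in Q}w\,\theta^{-\LD(G)}$\\
3.\quad Let $v_t=\Phi_t^{-1}\sum_{(G,w)\in Q}w\,\theta^{-\LD(G)}\,\SOA_G$\\
4.\quad Choose a predictor based on $v_t$, and receive $(x_t,y_t)$\\
5.\quad For each $(G,w)$ that was in $Q$ at Step 2 and has $\SOA_G(x_t)\neq y_t$\\
6.\qquad Remove $(G,w)$ from $Q$\\
7.\qquad If $G_{(x_t,y_t)}\neq\emptyset$, add $\Cover(G_{(x_t,y_t)})$ to $Q$, with its weights multiplied by $w$
\end{framed}

\begin{lemma}\label{lem:potential}
On every realizable sequence, the errors $e_t=|v_t(x_t)-y_t|$ satisfy
\[
\sum_t-\ln\bigl(1-(1-\theta)e_t\bigr)\leq\LD\ln(1/\theta).
\]
\end{lemma}

\begin{proof}
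Let $c^*\in\C$ agree with the sequence. The pairs $(G,w)\in Q$ with $c^*\in G$ have total weight at least $1$ at the start. If such a pair is removed, then $c^*\in G_{(x_t,y_t)}$, and the pairs that replace it cover $c^*$ with weight at least $w$. So this total weight is always at least $1$. In particular $\Phi_t\geq1$ for all $t$.

The pairs removed in round $t$ contribute exactly $e_t\Phi_t$ to $\Phi_t$. By Lemma~\ref{lem:cover} and~\eqref{eq:soa}, their replacements contribute at most $\theta$ times as much. Hence $\Phi_{t+1}\leq(1-(1-\theta)e_t)\Phi_t$. Since $\Phi_1\leq\theta^{-\LD}$, the claim follows by taking logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta\leq1/120$ be a small constant multiple of $\eps$, and put $\theta=1/2-2\delta$. In round $t$, apply Lemma~\ref{lem:sparse} to $v_t$, and let $\tilde v_t=\frac1a\sum_ig_i$. Put $\tilde e_t=|\tilde v_t(x_t)-y_t|$, so that $|\tilde e_t-e_t|\leq2\delta$. The values of $a$ and $b$ are as claimed.

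\emph{The deterministic learner} predicts with $\Maj(g_1,\ldots,g_a)$. On a mistake we have $\tilde e_t\geq1/2$, and hence $e_t\geq\theta$. By Lemma~\ref{lem:potential}, the number of mistakes is at most
\[
\frac{\ln(1/\theta)}{-\ln(1-\theta+\theta^2)}\,\LD=(\kappa+O(\delta))\,\LD,
\]
because the fraction is smooth near $\theta=1/2$, where it equals $\ln2/\ln(4/3)=\kappa$.

\emph{The randomized learner} uses a clipped linear function of the vote, following the approach of \citet{CFHHSW97}. Let $\mu=\ln(4/3)$, and let $F(z)$ be the value $\frac12+\frac{z-1/2}{3\mu}$ clipped to $[0,1]$. Then $F$ is nondecreasing, $F(1-z)=1-F(z)$, and $F(z)=0$ for $z\leq1/15$.

The learner draws $\xi$ uniformly from $(0,1]$ and predicts with $x\mapsto\ind[F(\tilde v_t(x))\geq\xi]$. This predictor lies in $\Thr_{a,b}(\C)$, and it errs with probability $F(\tilde e_t)$.

Let $\psi(z)=-\ln(1-z/2)$. On $[0,1]$ this function is convex, with $\psi(0)=0$ and $1/2\leq\psi'\leq1$. Its tangent at $1/2$ is $\mu+\frac23(z-\frac12)$, so $F\leq\psi/(2\mu)$. If $F(\tilde e_t)>0$, then $\tilde e_t>1/15$ and $\psi(\tilde e_t)>1/30$. In that case
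\[
\psi(e_t)\geq\psi(\tilde e_t)-2\delta\geq(1-60\delta)\,\psi(\tilde e_t).
\]
So in every round $F(\tilde e_t)\leq\psi(e_t)/(2\mu(1-60\delta))$. As $1-\theta\geq1/2$, we also have $\psi(e_t)\leq-\ln(1-(1-\theta)e_t)$. Lemma~\ref{lem:potential} now gives
\[
\sum_tF(\tilde e_t)\leq\frac{\ln(1/\theta)}{2\mu(1-60\delta)}\,\LD=\Bigl(\frac\kappa2+O(\delta)\Bigr)\LD .
\]
Both bounds are as required once $\delta/\eps$ is a small enough absolute constant.
\end{proof}

\begin{remark}\label{rem:single}
The same procedure gives $4.41\LD$ mistakes with a single majority of $O(\dvc)$ concepts. Take $\theta=1/7$ and $\delta=10^{-4}$. Let $\pi$ be the mixture of the distributions $\pi_G$, with the weights that define $v_t$. Then $\pi(c:c(x_t)\neq y_t)\leq e_t+(1-e_t)(\theta+\delta)$. Predict with the majority of $O(\dvc)$ concepts that approximate $\pi$ within $\delta$ at every point (Lemma~\ref{lem:approx}). On a mistake, $e_t+(1-e_t)\theta\geq1/2-2\delta$, which means that $1-(1-\theta)e_t\leq9/14+2\delta$. By Lemma~\ref{lem:potential}, there are at most $\LD\ln7/(-\ln(9/14+2\delta))\leq4.41\LD$ mistakes.
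\end{remark}

\section{A Bounded Price for Every Finite Label Set}\label{sec:finite}

This section proves Theorem~\ref{thm:finite}. Let $K=|\Y|$. The covers of Section~\ref{sec:upper} would now have to branch over the labels, which costs a factor of $\log K$. We analyze the adversary instead.

For an integer $k$, let $\Hy_k$ consist of all functions $x\mapsto\phi(c_1(x),\ldots,c_k(x))$ with $c_i\in\C$ and $\phi:\Y^k\to\Y$. Its Littlestone dimension is bounded in terms of $k$, $K$ and $\LD$, by Lemma~\ref{lem:transcript}.

Call $G\subseteq\C$ \emph{$0$-hard} if it is nonempty. Call it \emph{$(j+1)$-hard} if for every $h\in\Hy_k$ there is an example $(x,y)$ with $h(x)\neq y$ such that $G_{(x,y)}$ is $j$-hard. If $G$ is not $(j+1)$-hard, a learner can use a predictor witnessing this until its next mistake, and is then left with a class that is not $j$-hard. Consequently, if $\C$ is not $m$-hard, then $\MB(\C,\Hy_k)\leq m-1$.

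A \emph{fork} of a $(j+1)$-hard class $G$ is a pair of examples $(x^0,y^0),(x^1,y^1)$ with $y^0\neq y^1$, such that both $G_{(x^0,y^0)}$ and $G_{(x^1,y^1)}$ are $j$-hard. A concept $c$ \emph{separates} the fork if $c(x^0)\neq c(x^1)$.

\begin{lemma}\label{lem:forks}
There is $\Delta=\Delta(K,\LD)$ such that the following holds for all $N\geq1$ and $k\geq2^{N+1}$. Every $(j+1)$-hard class has a list of $N$ forks of which each $c\in\C$ separates fewer than $\Delta$.
\end{lemma}

\begin{proof}
Let $G$ be $(j+1)$-hard. We claim that for any $c_1,\ldots,c_k\in\C$ there is a fork that none of them separates. Partition $\X$ into cells according to $(c_1(x),\ldots,c_k(x))$. If the claim fails, then within each cell all examples $(x,y)$ for which $G_{(x,y)}$ is $j$-hard have the same label. Some $h\in\Hy_k$ assigns these labels to their cells, and this contradicts the hardness of $G$.

Choose forks $\tau_1,\ldots,\tau_N$ in order, maintaining a set $R$ of concepts that is initially empty. At step $i$, let $\tau_i$ be a fork separated by no member of $R$. Then, for each pattern of separation on $\tau_1,\ldots,\tau_i$ that occurs in $\C$, add to $R$ one concept with that pattern. Throughout, $|R|\leq2^{N+1}\leq k$.

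Fix $n\geq1$ with $2^n>(2nK+1)^{\LD}$, and let $\Delta=2^n$. Suppose $c$ separates $\tau_{i_1},\ldots,\tau_{i_\Delta}$, where $i_1<\cdots<i_\Delta$. Let $c'_\ell$ be the concept added at step $i_\ell$ for the pattern of $c$. It separates $\tau_{i_s}$ if and only if $s\leq\ell$. Binary search therefore finds $\ell$ by evaluating $c'_\ell$ at $2n$ adaptively chosen points. The transcript of $c'_\ell$ on these points, in the sense of Lemma~\ref{lem:transcript}, determines the whole search. Hence $2^n\leq(2nK+1)^{\LD}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $m=9\LD+1$. Take $N$ large in terms of $K$ and $\LD$, as specified below, and put $k=2^{N+1}$. Suppose for a contradiction that $\C$ is $m$-hard.

Build a tree of depth $m$ with $\C$ at the root. A node at depth $t<m$ holds an $(m-t)$-hard class $G$ and the $N$ forks from Lemma~\ref{lem:forks}. For each of these forks and each side $\sigma\in\{0,1\}$, the node has a child holding $G_{(x^\sigma,y^\sigma)}$. A path is given by indices $i_1,\ldots,i_m\in[N]$ and sides $\sigma_1,\ldots,\sigma_m$, so there are $(2N)^m$ paths.

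For each path, fix a concept $c$ in the class at its leaf. Write $(x_t^0,y_t^0),(x_t^1,y_t^1)$ for the fork chosen at step $t$, so that $c(x_t^{\sigma_t})=y_t^{\sigma_t}$. We count the paths in two groups.

\emph{Paths on which $c$ separates more than $\LD$ of the chosen forks.} List the $2N$ points of all the forks at each of the $m$ inner nodes of the path, in order. Encode the path by
\begin{itemize}
\item the transcript of $c$ on these $2Nm$ points, and the sides $\sigma_1,\ldots,\sigma_m$;
\item a set of $\LD+1$ steps at which $c$ separates the chosen fork;
\item for each such step, the rank of the chosen fork among those that $c$ separates at that node;
\item for every other step, the index $i_t$.
\end{itemize}
The path can be decoded from the root downward, since at each node the transcript reveals which forks $c$ separates. The number of these paths is therefore at most
\[
(2NmK+1)^{\LD}\cdot4^m\cdot\Delta^{\LD+1}\cdot N^{m-\LD-1}.
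\]
This is a polynomial in $N$ of degree $m-1$, with coefficients depending only on $K$ and $\LD$. We choose $N$ so that it is less than $N^m$.

\emph{Paths on which $c$ separates at most $\LD$ of the chosen forks.} Let $Z=\{t:c(x_t^0)\neq y_t^{\sigma_t}\}$. If $t\in Z$, then $\sigma_t=1$ and $c$ separates the fork. So $|Z|\leq\LD$.

At the remaining steps we guess $\sigma_t$ as follows. Maintain a class $G'$, initially $\C$. At a step $t\notin Z$, guess the side $\sigma$ that maximizes $\LD(G'_{(x_t^0,y_t^\sigma)})$, preferring $0$ in a tie. Then replace $G'$ by $G'_{(x_t^0,y_t^{\sigma_t})}$, which still contains $c$. Since $y_t^0\neq y_t^1$, each wrong guess lowers $\LD(G')$. So the set $E$ of wrong guesses has $|E|\leq\LD$.

The path is determined by $i_1,\ldots,i_m$, $Z$ and $E$. The number $W$ of pairs of disjoint sets $Z,E\subseteq[m]$, each of size at most $\LD$, satisfies
\[
W\leq7^{2\LD}\sum_{Z\cap E=\emptyset}7^{-|Z|-|E|}=49^{\LD}(9/7)^m .
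\]

Together, the two counts give $(2N)^m<N^m+N^mW$. As $W$ is an integer, $2^m\leq W$, and hence $(14/9)^m\leq49^{\LD}$. This is false, because $(14/9)^9>49$. So $\C$ is not $m$-hard, and $\MB(\C,\Hy_k)\leq9\LD$.
\end{proof}

\section{An Infinite Price for Infinitely Many Labels}\label{sec:infinite}

This section proves Theorem~\ref{thm:infinite}. We reuse the systems of Lemma~\ref{lem:design}, and replace the code by labels that name the target.

Let $\X$ be the disjoint union of one $(m,q,D)$-system for each $m,D\geq1$ and $q\geq2$. For each task $\alpha$ of an $(m,q,D)$-system and each $u\in\{0,\ldots,q-1\}^m$, introduce a new label $\star_{\alpha,u}$ and a concept
\[
c_{\alpha,u}(x)=
\begin{cases}
u_i&\text{if }x\in B_{\alpha,i}\text{ and }A_\alpha(x)=u_i,\\
\star_{\alpha,u}&\text{otherwise.}
\end{cases}
\]
Let $\C$ be the class of these concepts. The label set $\Y$ consists of the nonnegative integers and the stars.

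\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We first give a learner that makes at most two mistakes. A star reveals the target, and after seeing one the learner is always correct. Its first prediction is arbitrary. Suppose the first label is an integer $y_1$, at a point of a block $B$. Then $B$ belongs to the task of the target. Until it sees a star, the learner predicts $y_1$ on $B$. At a point $x$ of another block $B'$, it predicts $A_\alpha(x)$, where $\alpha$ is the unique task containing both $B$ and $B'$. If there is no such task, it predicts arbitrarily. These predictions are correct whenever the true label is an integer. Hence $\LD(\C)\leq2$.

Now let $\Hy$ have Natarajan dimension $d<\infty$. Choose integers $m\geq T/\gamma$ and $q\geq4^{1/\gamma}$, and then $D$ with $2^D>(Dq^2)^d$. Let $\Sigma=\{0,\ldots,q-1\}$.

We claim that each block $B$ of the $(m,q,D)$-system has a labeling in $\Sigma^B$ that agrees with every $h\in\Hy$ on fewer than $\gamma D$ points. We count the labelings that fail. There are at most $2^D$ choices for an agreement set $I\subseteq B$ with $|I|\geq\gamma D$. By Lemma~\ref{lem:natarajan}, at most $(Dq^2)^d$ restrictions of members of $\Hy$ to $I$ lie in $\Sigma^I$. There are at most $q^{(1-\gamma)D}\leq q^D4^{-D}$ ways to label $B\setminus I$. The product of these numbers is less than $q^D$, which proves the claim.

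By Lemma~\ref{lem:design}(ii), there is a task $\alpha$ such that $A_\alpha$ is such a labeling on each of its blocks. Draw $x_i\in B_{\alpha,i}$ independently and uniformly, and let $y_i=A_\alpha(x_i)$. The concept $c_{\alpha,(y_1,\ldots,y_m)}$ agrees with all $m$ examples. Any $h\in\Hy$ chosen independently of $x_i$ errs on $(x_i,y_i)$ with probability at least $1-\gamma$.

For (a), present the first $T$ examples in order. The expected number of mistakes is at least $(1-\gamma)T$, so the same holds for some fixed sequence.

For (b), let the distribution be uniform on the $m$ examples. The index of a test example is missing from the training sample with probability at least $1-T/m\geq1-\gamma$. Given any indices for which this happens, the test point is independent of the learner's output. The expected error is thus at least $(1-\gamma)^2\geq1-2\gamma$ on average over $x_1,\ldots,x_m$, and hence for some fixed choice of them.
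\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2021)]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Angluin(1988)]{Ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.

\bibitem[Asilis et~al.(2025)]{AHV25}
J.~Asilis, M.~M. H{\o}gsgaard, and G.~Velegkas. Understanding aggregations of proper learners in multiclass classification. In \emph{ALT}, 2025.

\bibitem[Asilis et~al.(2026)]{ADS26}
J.~Asilis et al. Algorithmic principles for multiclass learning are hard to come by: limits of regularization and proper learning. Preprint, 2026. Cited from memory.

\bibitem[Assouad(1983)]{Ass83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33, 1983.

\bibitem[Auer and Long(1999)]{AL99}
P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36, 1999.

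\bibitem[Bourneuf et~al.(2026)]{BKT26}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

\bibitem[Cesa-Bianchi et~al.(1996)]{CFHW96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25, 1996.

\bibitem[Cesa-Bianchi et~al.(1997)]{CFHHSW97}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44, 1997.

\bibitem[Chase and Mehalel(2026)]{CM26}
Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem[Cheung et~al.(2023)]{CHHH23}
T.-M. Cheung, H.~Hatami, P.~Hatami, and K.~Hosseini. Online learning and disambiguations of partial concept classes. In \emph{ICALP}, 2023.

\bibitem[Cohen et~al.(1997)]{CHLL97}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein. \emph{Covering Codes}. North-Holland, 1997.

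\bibitem[Daniely and Shalev-Shwartz(2014)]{DS14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[Daniely et~al.(2015)]{DSBS15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Daskalakis and Golowich(2022)]{DG22}
C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.

\bibitem[Ghazi et~al.(2021)]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[Hanneke et~al.(2021)Hanneke, Livni, and Moran]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021. arXiv:2102.01646.

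\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.

\bibitem[Natarajan(1989)]{Nat89}
B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4, 1989.

\bibitem[Ne\v{s}et\v{r}il and R\"odl(1978)]{NR78}
J.~Ne\v{s}et\v{r}il and V.~R\"odl. On a probabilistic graph-theoretical method. \emph{Proceedings of the American Mathematical Society}, 72, 1978.

\bibitem[Talagrand(1994)]{Tal94}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22, 1994.

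\end{thebibliography}

\appendix

\section{Standard Tools}

We quote the first three lemmas from the literature. The fourth is a standard counting argument, and we include its proof.

\begin{lemma}[{\citealp*[Corollary 7]{HLM21}}]\label{lem:minimax}
If $\mathcal F\subseteq\{0,1\}^\X$ is nonempty and has finite Littlestone dimension, then
\[
\inf_\pi\ \sup_{x\in\X}\ \pi(f:f(x)=1)=\sup_P\ \inf_{f\in\mathcal F}\ P(x:f(x)=1),
\]
where $\pi$ and $P$ range over the finitely supported distributions on $\mathcal F$ and on $\X$.
\end{lemma}

\begin{lemma}[{\citealp{Tal94}; see \citealp*[Appendix A]{HLM21}}]\label{lem:approx}
There is a universal constant $c_0$ with the following property. Let $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$ have VC dimension at most $d$, where $d\geq1$. Let $P$ be a finitely supported distribution on $\mathcal Z$, and let $\delta\in(0,1)$. For every integer $a\geq c_0d/\delta^2$ there are $z_1,\ldots,z_a\in\mathcal Z$ with $|\frac1a\sum_if(z_i)-P(z:f(z)=1)|\leq\delta$ for all $f\in\mathcal F$.
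\end{lemma}

\begin{lemma}[{\citealp{Nat89}}]\label{lem:natarajan}
A class of functions from $n\geq1$ points to $q$ labels that has Natarajan dimension at most $d$ has at most $(nq^2)^d$ members.
\end{lemma}

Let $|\Y|=K<\infty$ and $\LD(\C)=\LD<\infty$, and fix the tie-breaking of the SOA. The \emph{transcript} of $c\in\C$ on $x_1,\ldots,x_n$ is the set of pairs $(t,c(x_t))$ for those rounds $t$ in which the SOA errs on the sequence $(x_1,c(x_1)),\ldots,(x_n,c(x_n))$.

\begin{lemma}\label{lem:transcript}
Over all concepts and all sequences of $n$ points, there are at most $(nK+1)^{\LD}$ transcripts. The transcript and the points $x_1,\ldots,x_t$ determine $c(x_1),\ldots,c(x_t)$. Consequently, the class of all functions $x\mapsto\phi(c_1(x),\ldots,c_k(x))$, with $c_i\in\C$ and $\phi:\Y^k\to\Y$, has Littlestone dimension bounded in terms of $k$, $K$ and $\LD$.
\end{lemma}

\begin{proof}
A transcript is a subset of $[n]\times\Y$ of size at most $\LD$, which gives the count. The labels are recovered by running the SOA and correcting it in the listed rounds.

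For the last claim, take a mistake tree of depth $n$ all of whose paths are realized by such functions. A path can be reconstructed from the root, given $\phi$ and the transcripts of $c_1,\ldots,c_k$ on the points of that path. Hence $2^n\leq K^{K^k}(nK+1)^{k\LD}$, which bounds $n$.
\end{proof}

\end{document}
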